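# How Slowly Can the Quantization Gain Grow in Encrypted Control of Linear Continuous-Time Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encrypted control, measurements and inputs are exchanged as integers scaled by a quantization gain $\Lambda_k$. For a predetermined gain, $\sum_k\Lambda_k^{-2}<\infty$ is known to suffice for trajectories of finite energy. For $\Lambda_k=k^p$, this means $p>1/2$. This paper determines the critical exponent over all causal controllers with unrestricted memory. The plant is minimal, single-input single-output, exactly known, noise-free and not asymptotically stable, and plaintext overflow is disregarded. For almost every sampling interval, the exponent is $1/2$ if there is a pole in the open right half-plane. It is $1/(\rho+2)$ if the transfer function is a polynomial in $1/s$ with $\rho$ nonzero terms, and it is $0$ otherwise. Above the exponent, one controller succeeds from every initial state. Below it, every controller fails from almost every initial state. In particular, the exponent is $1/3$ for an integrator and $0$ for the angular control of a DC motor, whereas the linear observer-based controller needs $p>1/2$ for both.

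## I. Introduction

Homomorphic encryption allows a remote computer to evaluate a control law without seeing the plant's signals [2]–[4]. Since plaintexts are integers, the sensor scales and rounds each measurement, and the actuator rescales each decrypted command. Convergence to the origin generally requires the scale factor to grow. It can be adapted to the state, following the zooming method [5], as in [6] and in the recent analysis [7] that includes encryption noise and overflow. It can also grow geometrically [8].

Nguyen, Nguyen, Lee and Ahn [1] proposed an encrypted observer-based controller whose gain is chosen in advance and may grow slowly. Under linear matrix inequality conditions, they obtain square-integrable trajectories when

$$\sum_{k}\Lambda_k^{-2}<\infty. \tag{1}$$

They test the gains $\Lambda_k=k^p$ on a DC motor, on both sides of $p=1/2$.

These results are sufficient conditions for particular controllers. They leave open whether (1) is imposed by the integer interface or only by the chosen controller. It may look unavoidable, since the sensor has a dead zone of width proportional to $1/\Lambda_k$ and every nonzero input has at least that order. However, a controller can make short excursions to the edge of the dead zone to locate the state. It can also use the small difference between consecutive quantization steps to make fine corrections. We determine what these operations can achieve, for the plants described in the abstract. The contributions are as follows.

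1. For plants with a pole in the open right half-plane and nondecreasing gains, (1) is necessary for every controller.
2. For the remaining plants with a nonzero pole, every $p>0$ suffices, for all but countably many sampling intervals.
3. When all poles are at the origin, the critical exponent is $1/(\rho+2)$ for almost every sampling interval. Below it, only countably many initial states can have finite energy. The arithmetic of the interval matters: for an integrator, the exponent is $1/3$ at irrational algebraic intervals, and $0$ or $1/2$ at rational ones.
4. The controller of [1], with a stable nominal loop, has infinite energy from almost every initial state when $p\le1/2$. The improvements above therefore require a different controller.

Several ingredients come from earlier work. Using the input to extract information from a quantized output is due to Delchamps [9]. Bicchi, Marigo and Piccoli [10] studied when quantized inputs give dense or lattice reachable sets. The first result uses the counting method of data-rate theory [11], [12]. Our estimator uses the volume potential of Liu, Paes Leme and Schneider [13], and the statement for almost every interval uses the theorem of Kleinbock and Margulis [14]. To our knowledge, the critical exponents and the rigidity property behind the third result (Lemma 8) are new.

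**Notations:** The symbol $\lfloor t\rceil$ denotes rounding with a fixed rule for ties, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. The backward difference is $\nabla f_k=f_k-f_{k-1}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1$ is the sum of the absolute entries of a sequence or coefficients of a polynomial. The letter $c$ denotes positive constants that may change from line to line.

## II. Preliminaries

### A. Encryption and quantization

Consider a minimal plant

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R,$$

where $A$ is not Hurwitz. Let $P(s)=C(sI-A)^{-1}B$. Sampling with interval $h$ and a zero-order hold gives

$$x_{k+1}=Fx_k+Gu_k,\qquad F=e^{Ah},\quad G=\int_0^he^{At}B\,dt.$$

In [1], the sensor encrypts $\lfloor\Lambda\Lambda_ky_k\rceil$, and the actuator divides the decrypted integer by $\Lambda\Lambda_k$. Here $\Lambda>0$ is a static gain. As in [1], we assume correct decryption and no overflow. The interface is then

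$$\delta_k=\frac1{\Lambda\Lambda_k},\qquad q_k=\lfloor y_k/\delta_k\rceil,\qquad u_k=\delta_kv_k,\quad v_k\in\mathbb Z. \tag{2}$$

A *controller* is any sequence of maps $v_k=\pi_k(q_0,\dots,q_k)$. On bounded plaintexts each map is a Boolean circuit, so it can in principle be evaluated by fully homomorphic encryption [15]. When $\Lambda_k=k^p$, we set $\Lambda_0=1$.

### B. Finite-energy control of the sampled-data system

**Definition 1.** A trajectory has *finite energy* if $\int_0^\infty|x(t)|^2dt<\infty$. A gain sequence is *admissible* if some controller gives finite energy from every $x_0$. It is *obstructed* if, for every controller, the initial states with finite energy form a Lebesgue null set.

The integral criterion of [1], which also involves the observer state, implies finite energy in this sense.

**Definition 2.** The interval $h$ is *regular* if $e^{(\mu-\mu')h}$ is transcendental for all distinct $\mu,\mu'\in\operatorname{spec}(A)\cup\{0\}$.

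All but countably many intervals are regular. By the Hermite–Lindemann theorem, $e^\beta$ is transcendental for algebraic $\beta\ne0$. Hence every algebraic $h>0$ is regular when $A$ has algebraic entries.

*We assume throughout that $h$ is regular.* Then $(F,G,C)$ is minimal, by the usual criterion for nonpathological sampling. The eigenvalues of $F$ other than $1$ are transcendental, and no ratio of distinct eigenvalues is a root of unity.

The energy over one sampling interval is a positive definite quadratic form in $(x_k,u_k)$, and $Gu_k=x_{k+1}-Fx_k$. Finite energy is therefore equivalent to $\sum|x_k|^2<\infty$. It implies $\sum u_k^2<\infty$ and $x(t)\to0$.

**Lemma 1.** Every gain satisfying (1) is admissible.

*Proof:* This is the standard observer argument. Choose $K,L$ with $F+GK$ and $F-LC$ Schur, and use

$$\chi_{k+1}=F\chi_k+Gu_k+L(\delta_kq_k-C\chi_k),\qquad v_k=\lfloor K\chi_k/\delta_k\rceil.$$

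The loop is a Schur stable system driven by square-summable rounding errors. ∎

### C. Integrator coordinates

Write $\mathbb R^n=X_1\oplus X_2$, where $X_1$ is the generalized eigenspace of $F$ at $1$ and $X_2$ is its invariant complement. Let $d=\dim X_1$, which may be zero. By controllability, $X_1$ has coordinates in which

$$x^{(1)}_k=(\xi_{k-1},\dots,\xi_{k-d})^\top,\qquad \nabla^d\xi_k=u_k. \tag{3}$$

**Lemma 2.** For any sequences $a,f$,

$$a\nabla^df=\sum_{i=0}^d\nabla^{d-i}(a^{[i]}f),\qquad a^{[i]}_k=(-1)^i\binom di(\nabla^ia)_{k+d}. \tag{4}$$

*Proof:* Iterate $a_k\nabla f_k=\nabla(a_{k+1}f_k)-(\nabla a)_{k+1}f_k$. The shift and the difference acting on $a$ commute, which gives the binomial coefficients. ∎

If $a_k$ is a multiple of $k^{\pm p}$, then $a_k^{[i]}=O(k^{\pm p-i})$.

Now suppose that $A$ is nilpotent. Then $X_2=0$, and $y_k=\theta^\top x_k$ for some $\theta\in\mathbb R^d$. Two arithmetic properties of $\theta$ will be needed.

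- $(\mathrm U_w)$: For all $H\ge1$ and $t\in\mathbb R$, some $S\in\mathbb Z^d$ satisfies $|S|=O(H)$ and $\langle\theta^\top S-t\rangle=O(H^{-w})$, uniformly in $t$.
- $(\mathrm L_w)$: For all $S\in\mathbb Z^d$, $\langle\theta^\top S-\tfrac12\rangle\ge c(1+|S|)^{-w}$.

Write $P(s)=\sum_{i=1}^dc_is^{-i}$. Let $\rho$ be the number of nonzero $c_i$, and put $\omega=(c_ih^i/i!)_{i:\,c_i\ne0}\in\mathbb R^\rho$.

**Lemma 3.** For almost every $h$, each $\kappa>0$ has a constant $c_\kappa>0$ with

$$\langle m^\top\omega\rangle\ge c_\kappa|m|^{-\rho-\kappa}\qquad(0\ne m\in\mathbb Z^\rho). \tag{5}$$

Whenever this holds, $(\mathrm U_w)$ holds for every $0<w<\rho$, and $(\mathrm L_w)$ holds for every $w>\rho$.

*Proof:* See Appendix A.

## III. Proposed Control Scheme

In this section, $A$ has no eigenvalue in the open right half-plane, and $\Lambda_k=k^p$ with $0<p\le1/2$. We treat two cases.

- **Case I:** $X_2\ne0$. Fix any $\alpha\in(0,p)$.
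- **Case II:** $X_2=0$, and $(\mathrm U_w)$ holds with $\alpha:=1/(w+2)<p$.

Fix $0<\eta<\min\{\alpha,p-\alpha\}$. The controller works in *epochs* $[T,2T)$, where $T$ runs through all sufficiently large powers of two. It applies zero input before the first epoch. Within an epoch, put

$$\delta=\delta_T,\quad \gamma=\delta/T,\quad H=T^\alpha,\quad \sigma=H^2\gamma,\quad \ell=\lceil\log^2T\rceil.$$

Implied constants in this section do not depend on $T$ or $x_0$. The notation $\tilde O$ hides a fixed power of $\ell$. We use $\|F^k\|=O((1+k)^n)$ throughout.

### A. Elementary inputs

The *response* to an integer input is the state trajectory it produces from rest. Integer inputs can be added, and their responses add.

Let $z$ be an integer sequence supported in the epoch. By (4), the response (3) to $v=\nabla^dz$ is

$$\xi_k=\delta_{k+d}z_k+\sum_{j\le k}z_jg_j(k),\qquad g_j(k)=\sum_{i=1}^d\delta_j^{[i]}\binom{k-j+i-1}{i-1}. \tag{6}$$

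We regard $g_j$ as a polynomial in $k$. For $d\ge1$, Leibniz's rule gives

$$g_j(k)=\gamma\,\Gamma(j/T,k/T)+O(\gamma/T),\qquad \Gamma(\tau,t)=(-\partial_\tau)^d\,\frac{\tau^{-p}(t-\tau)^{d-1}}{(d-1)!}, \tag{7}$$

uniformly for $T\le j\le2T$ and $0\le k\le4T$. Thus a pulse of size $\delta$ leaves a lasting displacement of size only $\gamma$.

For $0\le i<d$, the coefficient of $t^{d-1-i}$ in $\Gamma$ is a nonzero multiple of $\tau^{i-p-d}$, since $p\notin\mathbb Z$. These functions of $\tau$ are linearly independent on every interval. We can therefore fix $\tau_1<\dots<\tau_d$ in $(3/2,2)$ such that the $\Gamma(\tau_i,\cdot)$ form a basis of the polynomials of degree less than $d$.

**Lemma 4 (steering).** In Case I, let $T+\ell\le k\le2T$, $x^\star\in X_2$ and $N=T^\eta(\delta+|x^\star|)$. There is an integer input supported in $[k-\ell,k)$ whose response satisfies

$$x_j=\tilde O(N)\quad(j\le k),\qquad x_j=F^{j-k}x^\star+O(N/T^2)\quad(k\le j\le4T).$$

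*Proof:* See Appendix B.

**Lemma 5 (kicks and probes).** The following integer inputs exist.

(a) If $d\ge1$ and $T\le j\le2T-\ell$, there is a *kick at $j$*, supported in $[j,j+\ell)$. Its response is $\tilde O(T^\eta\delta)$ up to time $j+\ell$. For $j+\ell\le k\le4T$, its response is the vector $(g_j(k-1),\dots,g_j(k-d))^\top\in X_1$ plus $O(\gamma/\ell)$.

(b) If $T+\ell\le k\le2T-\ell$ and $t\in\mathbb R$, there is a *probe at $k$ with target $t$*, supported in $[k-\ell,k+\ell)$. Its output at time $k$ is within $O(\sigma)$ of $t+\delta_k\mathbb Z$. Its response is $O(H\delta)$ up to time $k+\ell$, and $O(\sigma)$ from then until $4T$.

*Proof:* (a) Use $v=\nabla^dz$, where $z$ is the unit pulse at $j$, and apply (6). In Case I, this also produces an $X_2$-component of size $\tilde O(\delta)$ at time $j+\ell$. Add the input of Lemma 4 that cancels it. The resulting error is $\tilde O(T^{\eta-2}\delta)=O(\gamma/\ell)$.

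(b) In Case I, observability implies that $C$ does not vanish on $X_2$. Choose $x^\star\in X_2$ with $|x^\star|=O(\delta)$ and $Cx^\star\in t+\delta_k\mathbb Z$. Add the inputs of Lemma 4 for $x^\star$ at time $k$ and for $-F^\ell x^\star$ at time $k+\ell$. The bounds follow from $\eta<\alpha$.

In Case II, take $S$ from $(\mathrm U_w)$ for the target $t/\delta_k$. Use $v=\nabla^dz$, with $z_{k-i}=S_i$ for $1\le i\le d$ and $z=0$ elsewhere. By (6) and (7), the output at $k$ is $\delta_k\theta^\top S+O(H\gamma)$, and the lasting response is $O(H\gamma)$. Finally, $\delta H^{-w}=\sigma$ by the choice of $\alpha$. ∎

### B. Estimation and correction

The first half of each epoch is used for estimation.

**Lemma 6.** With $O(\log T)$ disjoint probes in $[T,3T/2)$, the controller can find $\hat x_0$ such that

$$F^k(x_0-\hat x_0)=O(\ell^n\sigma)\qquad(T\le k\le4T).$$

*Proof:* No ratio $\nu$ of distinct eigenvalues is a root of unity. So, for a small fixed $c$, at most one of any $n^2+1$ consecutive integers $\Delta$ has $|\nu^\Delta-1|<c$. There are fewer than $n^2$ ratios. We can thus choose an integer $\Delta\in[T/(4\ell),T/(3\ell)]$ for which the numbers $\lambda^\Delta$ are pairwise $c$-separated, where $\lambda$ ranges over the distinct eigenvalues on the unit circle. Call the times $T+i\Delta$, $1\le i\le\ell$, *slots*.

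By observability, the first $n$ measurements confine $x_0$ to a compact convex set of diameter $O(1)$. Initialize $\mathcal K$ as this set in each epoch. Let $\epsilon$, a constant multiple of $\sigma$, bound the output error in Lemma 5(b). Let $\mathcal B$ be the ball about the origin with radius $r=\epsilon/\max_{k\le2T}\|CF^k\|$.

At slot $k$, put $\phi(x)=CF^kx$. If the interval $\phi(\mathcal K)$ has length at most $8n\epsilon$, do nothing. Otherwise, let $\mu$ be the median of $\phi$ over $\mathcal K+\mathcal B$. Probe with target $\delta_k/2-\mu-y'$, where $y'$ is the known contribution of earlier inputs to $y_k$.

The hypothetical value $\phi(x_0)=\mu$ would now put $y_k$ within $\epsilon$ of a rounding threshold. Hence $q_k$ certifies either $\phi(x_0)\ge\mu-\epsilon$ or $\phi(x_0)\le\mu+\epsilon$. Intersect $\mathcal K$ with the certified half-space.

The new set $\mathcal K+\mathcal B$ lies in one half of the old one, together with a slab of $\phi$-width $2\epsilon$. In a convex body of $\phi$-width $W$, such a slab has relative volume at most $2n\epsilon/W$. To see this, compare the body with the two cones over any cross-section, as in [13, Lemma 2.1]. Each probe therefore multiplies $\operatorname{vol}(\mathcal K+\mathcal B)$ by at most $3/4$. This volume starts at $O(1)$ and stays above $cr^n$, so there are $O(\log T)$ probes.

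Choose $\hat x_0$ in the final set $\mathcal K$, and put $e=x_0-\hat x_0=O(1)$. Since there are $\ell$ slots, some $n$ consecutive slots $k_*,k_*+\Delta,\dots$ have no probe. At each of them, $|CF^ke|\le8n\epsilon$. For $k_*+j\ge T$, up to an error exponentially small in $T$,

$$CF^{k_*+j}e=\sum_{|\lambda|=1}\ \sum_{l<n_\lambda}b_{\lambda,l}\,(j/\Delta)^l\lambda^j,$$

where $n_\lambda$ is the multiplicity of $\lambda$.

The values at $j=0,\Delta,2\Delta,\dots$ determine the $b_{\lambda,l}$ through a confluent Vandermonde matrix with nodes $\lambda^\Delta$. Its inverse is bounded, by separation and compactness. Hence $b_{\lambda,l}=O(\sigma)$. For $T\le k_*+j\le4T+n$ we have $|j|/\Delta=O(\ell)$, so these outputs are $O(\ell^n\sigma)$. Observability gives the same bound for the state. ∎

The second half of the epoch is used for correction. Define

$$R_T=\max_{T\le k\le2T}|F^{k-T}x_T|,\qquad R=R_T+\ell^n\sigma.$$

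The *prediction* is the trajectory from $\hat x_0$ under the inputs chosen so far, followed by zero input. After the probes, it is a free motion of size $O(R)$ on $[3T/2,2T]$. The controller then performs two steps.

**Step 1 (if $d\ge1$).** The predicted $X_1$-component is given in (3) by a polynomial $\hat\xi$ of degree less than $d$. By interpolation, the coefficients of $t\mapsto\hat\xi(Tt)$ are $O(R)$. Expanding in our basis and rounding gives integers $m_i=O(R/\gamma)$ with

$$\hat\xi(Tt)+\gamma\sum_{i=1}^dm_i\Gamma(\tau_i,t)=O(\gamma)\qquad(0\le t\le4). \tag{8}$$

If $|m_i|\le T/\ell^2$, apply $|m_i|$ kicks with the sign of $m_i$, spaced $\ell$ samples apart and starting at $\lceil\tau_iT\rceil$. Otherwise, apply the kick at $\lceil\tau_iT\rceil$ multiplied by $m_i$.

**Step 2 (in Case I).** Use Lemma 4 to cancel the predicted $X_2$-component at time $2T$.

**Lemma 7.** This controller satisfies $R_{2T}=O(R_T/\ell+\ell^n\sigma)$.

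*Proof:* Every kick for index $i$ occurs within $O(T/\ell)$ of $\tau_iT$. By (7), its polynomial is $\gamma\Gamma(\tau_i,k/T)+O(\gamma/\ell)$.

By (8) and Lemma 5(a), the predicted $X_1$-component after Step 1 is $O(\gamma+R/\ell)$ on $[2T,4T]$. The predicted $X_2$-component at $2T$ is $O(R)$. Step 2 removes it with error $O(T^{\eta-2}(\delta+R))=O(\gamma+R/\ell)$ on $[2T,4T]$. Adding the estimation error from Lemma 6 proves the claim. ∎

## IV. Stability Analysis

### A. Exponentially unstable plants

**Theorem 1.** Suppose that $A$ has an eigenvalue with positive real part, $h$ is regular, and $\Lambda_k$ is positive and nondecreasing. The gain is admissible if (1) holds, and obstructed otherwise.

*Proof:* Sufficiency is Lemma 1. Suppose that $\sum\delta_k^2=\infty$, and fix a controller. Along a trajectory of finite energy,

$$\sum\delta_k^2|q_k|\le\sum\delta_k^2q_k^2\le4\sum y_k^2<\infty.$$

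Let $0<\varepsilon<1$. If $\sum_{k<N}|q_k|>\varepsilon N$ for all large $N$, summation by parts would give

$$\sum_{k<N}\delta_k^2|q_k|\ge\varepsilon\sum_{k<N}\delta_k^2-O(1),$$

a contradiction. So, for infinitely many $N$, both $\sum_{k<N}|q_k|\le\varepsilon N$ and $|x_N|\le1$.

Let $\lambda$ be an eigenvalue of $F$ with $|\lambda|>1$. For small $\varepsilon$, the number of words $(q_0,\dots,q_{N-1})$ satisfying the first bound is at most

$$\varepsilon^{-\varepsilon N}\Big(\sum_{j\in\mathbb Z}\varepsilon^{|j|}\Big)^N\le|\lambda|^{N/2}.$$

Each word determines the inputs before time $N$. Applying a left eigenvector for $\lambda$ shows that $|x_N|\le1$ then confines $x_0$ to a slab of width $O(|\lambda|^{-N})$. In any fixed ball, these slabs have total measure $O(|\lambda|^{-N/2})$. The Borel–Cantelli lemma completes the proof. ∎

### B. Plants without poles in the open right half-plane

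**Theorem 2.** Suppose that $A$ has no eigenvalue with positive real part, $A$ is not nilpotent, and $h$ is regular. Then $\Lambda_k=k^p$ is admissible for every $p>0$.

*Proof:* By Lemma 1, we may assume $p\le1/2$, so that Case I applies. We show that the controller of Section III gives finite energy in both Cases I and II.

The scale $\ell^n\sigma$ changes by a factor bounded above and below when $T$ doubles. Since $1/\ell\to0$, Lemma 7 implies $R_T=O(\ell^n\sigma)$. From now on, constants may depend on $x_0$.

In all sufficiently late epochs, $m_i=\tilde O(H^2)$, which is less than $T/\ell^2$ because $\alpha<1/2$. Such an epoch contains $O(\log T)$ probes, $\tilde O(H^2)$ unit kicks and at most one final steering input. These have disjoint supports, each of length at most $2\ell$.

The free motion from $x_T$ and the lasting responses of all completed inputs sum to $\tilde O(\sigma)$. Hence Lemmas 4 and 5 give

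$$\sum_{T\le k<2T}|x_k|^2=\tilde O\big(T\sigma^2+H^2\delta^2+H^2T^{2\eta}\delta^2\big)=\tilde O\big(T^{2(\alpha+\eta-p)}\big). \tag{9}$$

Here we used $T\sigma^2=H^4\delta^2/T\le H^2\delta^2$. Since $\alpha+\eta<p$, the bound is summable over powers of two. ∎

A constant gain is obstructed. Indeed, finite energy then forces a finitely supported integer input, and there are only countably many of these. For each one, the initial states with finite energy lie in one translate of the stable subspace, which is a proper subspace.

For nilpotent plants, the converse rests on the next lemma. It says that a trajectory of finite energy must stay very close to a shrinking lattice, regardless of the controller.

**Lemma 8 (rigidity).** Let $A$ be nilpotent and $\Lambda_k=k^p$ with $0<p<1/2$. For every trajectory of finite energy, there is an integer sequence $z_k=o(k^p)$ such that $\nabla^dz_k=v_k$ for all large $k$, and

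$$x_k/\delta_k=S_k+o(k^{2p-1}),\qquad S_k=(z_{k-1},\dots,z_{k-d})^\top.$$

*Proof:* See Appendix C.

**Theorem 3.** Let $A$ be nilpotent and $\Lambda_k=k^p$.

1. If $(\mathrm U_w)$ holds with $w>0$, the gain is admissible for $p>1/(w+2)$.
2. Suppose that $(\mathrm L_w)$ holds with $w\ge0$, that $0<p<1/2$, and that $p\le1/(w+2)$. Then every controller gives finite energy from at most countably many initial states.
3. Let $P(s)$ have $\rho$ nonzero terms as a polynomial in $1/s$. For almost every $h$, and in particular whenever (5) holds for all $\kappa>0$, the gain is admissible for $p>1/(\rho+2)$ and obstructed for $0<p<1/(\rho+2)$.

*Proof:* The first statement follows from (9) in Case II, and from Lemma 1 if $p>1/2$.

For the second, take a trajectory of finite energy. By Lemma 8 and $(\mathrm L_w)$, for large $k$,

$$\langle\theta^\top S_k-\tfrac12\rangle\ge ck^{-pw}\ge ck^{2p-1},\qquad y_k/\delta_k=\theta^\top S_k+o(k^{2p-1}).$$

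The error is too small to change the rounding. Thus there is $k_0$ such that, for all $k\ge k_0$,

$$q_k=\lfloor\theta^\top S_k\rceil,\qquad v_k=\pi_k(q_0,\dots,q_k),\qquad\nabla^dz_k=v_k.$$

These equations determine $q_k$, $v_k$ and $S_{k+1}$ recursively. The entire input is therefore determined by the integer data $(k_0,q_0,\dots,q_{k_0-1},S_{k_0})$, which have countably many possible values.

Two trajectories of finite energy with the same input differ by a free motion tending to zero. Since $F$ is unipotent, they coincide. This proves the second statement. The third follows from the first two and Lemma 3, by taking $w$ close to $\rho$. ∎

**Remark 1.** The exponent expresses a balance between two costs. A probe of $H$ quantization steps costs about $H^2\delta^2$ and locates the state to about $H^{-\rho}\delta$. Removing an error of this size takes about $TH^{-\rho}$ kicks, each costing about $\delta^2$. The costs agree when $H^{\rho+2}=T$.

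### C. The observer-based controller

With correct decryption, the controller of [1] has the form

$$\chi_{k+1}=A_c\bar\chi_k+L_c\delta_kq_k,\qquad\bar\chi_k=\lfloor\Lambda_k\chi_k\rceil/\Lambda_k,\qquad u_k=K_c\bar\chi_k, \tag{10}$$

where $\Lambda K_c$ is an integer row vector. Fix $\chi_0$.

**Theorem 4.** Suppose that $\begin{bmatrix}F&GK_c\\L_cC&A_c\end{bmatrix}$ is Schur and $\Lambda_k=k^p$ with $p>0$. Under (10), $x_k=O(k^{-p})$ from every initial state. If $p\le1/2$, the energy is nevertheless infinite from almost every initial state.

*Proof:* See Appendix D.

**Remark 2.** The controller of Section III establishes what the interface permits. It uses the exact model and unbounded memory. We do not claim robustness to noise, Lyapunov stability, or an efficient homomorphic implementation.

## V. Evaluation

We evaluate the results analytically on two examples.

**DC motor.** The motor in [1] has $P(s)=b_0/[s(s^2+a_1s+a_0)]$ with positive coefficients, and its matrix $A$ is rational. Every rational $h$ is therefore regular, including all the intervals used in [1]. By Theorem 2, the gain $k^{0.4}$ is admissible, and so is every smaller positive power.

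In [1], the simulation with $k^{0.4}$ is interpreted as a loss of convergence. Theorem 4 shows that, with a Schur nominal loop, the state does converge. What that controller loses is finite energy.

**Integrator.** Let $\dot x=u$ and $y=x$, so that $\theta=\omega=h$.

**Corollary 1.** For this plant, the critical exponent is $1/3$ if $h$ is irrational and algebraic. If $h=a/b$ in lowest terms, it is $1/2$ for odd $b$ and $0$ for even $b$.

*Proof:* Roth's theorem [16] states that (5), with $\rho=1$, holds for every irrational algebraic number. Theorem 3 then gives the first claim. For odd $b$, we have $\langle hS-1/2\rangle\ge1/(2b)$, so $(\mathrm L_0)$ holds. Apply Theorem 3 and Lemma 1.

Let $b$ be even and $p>0$. Use epochs with $\delta=\delta_T$ and $\gamma=\delta/T$. The pair $(v_k,v_{k+1})=(m,-m)$ displaces the state by $hm(\delta_k-\delta_{k+1})$, where $\delta_k-\delta_{k+1}$ has exact order $\gamma$. Thus any displacement $D$ can be produced within $O(\gamma)$, using $|m|=O(1+|D|/\gamma)$.

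For $m=b/2$, we have

$$x_{k+1}/\delta_{k+1}=a/2+x_{k+2}/\delta_{k+1}.$$

Since $a$ is odd, $q_{k+1}$ certifies either $x_{k+2}\ge0$ or $x_{k+2}\le0$. All displacements are known. Two pairs therefore compare $x_T$ with a known number within $O(\gamma)$ of any desired value.

Doubling followed by bisection locates $x_T$ within $O(\gamma)$. This takes $O(\log(2+|x_T|/\gamma))$ comparisons with numbers of size $O(\gamma+|x_T|)$. One more pair leaves $|x|=O(\gamma)$.

After reading $q_0$, choose the first epoch long enough for this search. Every later epoch starts with $|x_T|=O(\gamma)$ and has energy $O(\delta^2+T\gamma^2)=O(T^{-2p})$, which is summable over epochs. ∎

**Table I.** Critical exponents for $\Lambda_k=k^p$.

| Plant | Sampling interval | Critical exponent |
|---|---|---|
| $1/(s-1)$ | regular | $1/2$ |
| $1/s$ | $0.04$ | $1/2$ |
| $1/s$ | $\sqrt2/30$ | $1/3$ |
| $1/s$ | $0.05$ | $0$ |
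| $1/s^d$, any $d\ge1$ | almost every | $1/3$ |
| $(s+1)/s^2$ | almost every | $1/4$ |
| $1/(s^2+1)$ or the DC motor | regular | $0$ |

## VI. Conclusions

For the plants considered and almost every sampling interval, we determined the critical growth exponent of a predetermined quantization gain for finite-energy control. The square-summability condition of [1] cannot be weakened for exponentially unstable plants with nondecreasing gains. For the other plants, the exponent is $0$ or $1/(\rho+2)$, and the latter is governed by Diophantine approximation. We have not decided the endpoint $p=1/(\rho+2)$ for almost every interval. Plants with several inputs or outputs also remain to be classified.

## Appendix

### A. Proof of Lemma 3

Kleinbock and Margulis [14, Theorem A] proved the following. If $1,f_1,\dots,f_\rho$ are real analytic and linearly independent on an interval, then $(f_1(h),\dots,f_\rho(h))$ is not very well approximable for almost every $h$. This means that it satisfies (5) for every $\kappa>0$. The theorem applies to the distinct monomials forming $\omega$.

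The step response of the plant is $\sum_ic_it^i/i!$. Hence

$$CF^{k-1}G=\sum_{i:\,c_i\ne0}\omega_i\big(k^i-(k-1)^i\big).$$

In the coordinates (3), the vectors $G,FG,\dots,F^{d-1}G$ form a basis of $\mathbb Z^d$. The polynomials $k^i-(k-1)^i$ have distinct degrees less than $d$, so their values at $k=1,\dots,d$ are independent. Thus $\theta^\top=\omega^\top V$ for an integer matrix $V$ of rank $\rho$.

Put $m=VS$. If $m=0$, then $\langle\theta^\top S-1/2\rangle=1/2$. Otherwise,

$$\langle\theta^\top S-\tfrac12\rangle\ge\tfrac12\langle2m^\top\omega\rangle\ge c|S|^{-\rho-\kappa}.$$

This proves $(\mathrm L_w)$.

For $(\mathrm U_w)$, we use the classical transference argument [17, Ch. V]. Choose an integer matrix $V'$ and an integer $D\ge1$ with $VV'=DI$. For small $c$ and all $X\ge1$, (5) shows that the body

$$\mathcal Q=\{(m,m_0)\in\mathbb R^{\rho+1}:|m|\le X,\ |Dm^\top\omega-m_0|\le cX^{-\rho-\kappa}\}$$

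contains no nonzero integer point. Its successive minima are therefore at least $1$. By Minkowski's second theorem, their product is at most $2^{\rho+1}/\operatorname{vol}\mathcal Q=O(X^\kappa)$.

The integer translates of $O(X^\kappa)\mathcal Q$ consequently cover $\mathbb R^{\rho+1}$. Covering the point $(0,-t)$ gives $m\in\mathbb Z^\rho$ with

$$|m|=O(X^{1+\kappa}),\qquad\langle Dm^\top\omega-t\rangle=O(X^{-\rho}).$$

Take $S=V'm$, $H=X^{1+\kappa}$ and $w=\rho/(1+\kappa)$. ∎

### B. Proof of Lemma 4

Let $(F_2,G_2)$ be the controllable subsystem on $X_2$. We expand $x^\star$ in powers of a small invertible matrix.

*Choice of the base.* Put $W=2(n+3)/\eta$. For a large integer $b$, consider the $2^b$ polynomials of degree less than $b$ with coefficients in $\{0,1\}$. Their values at the eigenvalues of $F_2$ have modulus at most $b$. By the pigeonhole principle, two of them differ by $O(b2^{-b/(2n)})$ at all these eigenvalues.

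Let $a(\zeta)$ be their difference. Since the eigenvalues are transcendental, we can fix $b$ so that

$$\|a\|_1\le b,\qquad0<|a(\lambda)|<b^{-W}\quad(\lambda\in\operatorname{spec}F_2).$$

Set $M=a(F_2)$ and $J=\lceil\eta\log T/(2\log b)\rceil$. Then $M$ is invertible, $b^J=O(T^{\eta/2})$, and $\|M^J\|=O(T^{-n-3})$.

*Effect of one digit.* For a polynomial $f=\sum f_i\zeta^i$ of degree less than $\ell$, the input $v_{k-1-i}=f_i$ produces $x_k^{(2)}=\delta_{k-1}\mathcal R(f)$, where

$$\mathcal R(f)=\sum_if_i\Big(1-\frac i{k-1}\Big)^{-p}F_2^iG_2.$$

Identify polynomials $\beta$ of degree less than $\dim X_2$ with their coefficient vectors. The map $\Phi\beta=(F_2-I)^{d+1}\beta(F_2)G_2$ is an isomorphism onto $X_2$. We claim that, for $0\le j<J$,

$$\mathcal R\big((\zeta-1)^{d+1}a^j\beta\big)=M^j\Phi_j\beta+E_j\beta, \tag{11}$$

with linear maps $\Phi_j=\Phi+O(J/T)$, $E_0=0$ and $E_j=O(T^{-n-4})$.

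For $j=0$, take (11) as the definition of $\Phi_0$. For $j\ge1$, put $f=(\zeta-1)^{d+1}a^j\beta$, and expand $(1-i/(k-1))^{-p}$ through order $n+4$. The remainder contributes

$$O(b^J\ell^{2n+5}T^{-n-5})|\beta|=O(T^{-n-4})|\beta|.$$

The term of order $l$ is a constant times $(k-1)^{-l}(\mathcal D^lf)(F_2)G_2$, where $\mathcal D=\zeta\,d/d\zeta$. By Leibniz's rule, $\mathcal D^lf$ is $a^j$ times a combination of finitely many fixed rational functions, with coefficients $O(j^l|\beta|)$. Their denominators are powers of $a$, so they can be evaluated at $F_2$. The term $l=0$ is $M^j\Phi\beta$, and the other terms give $M^jO(J/T)\beta$. This proves (11).

*Expansion.* Starting from $r_0=x^\star/\delta_{k-1}$, define

$$\beta_j=\lfloor\Phi_j^{-1}r_j\rceil,\qquad r_{j+1}=M^{-1}(r_j-\Phi_j\beta_j).$$

Then $\beta_0=O(1+|x^\star|/\delta)$, while $r_j$ and $\beta_j$ are $O(1)$ for $j\ge1$. Moreover,

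$$r_0=\sum_{j<J}M^j\Phi_j\beta_j+M^Jr_J.$$

Use the integer polynomial $f=(\zeta-1)^{d+1}\sum_{j<J}a^j\beta_j$, whose degree is $O(\log T)<\ell$. By (11), $x_k^{(2)}=x^\star+O(\delta T^{-n-3})$. This error stays $O(\delta T^{-3})$ until time $4T$.

The input has the form $\nabla^d(\nabla\tilde z)$, where $\tilde z$ is supported in $[k-\ell,k-d-2]$ and $\|\tilde z\|_1=O(N/\delta)$. Its response is thus $\tilde O(N)$ up to time $k$. If $d\ge1$, then (6) and (7) give, for $k-d\le j\le4T$,

$$\xi_j=\sum_i\tilde z_i\big(g_i(j)-g_{i+1}(j)\big)=O\Big(\frac N\delta\cdot\frac\gamma T\Big)=O(N/T^2).$$

This is the required bound on the $X_1$-component. ∎

### C. Proof of Lemma 8

Finite energy gives $\sum\xi_k^2<\infty$. Let $a=1/\delta$, and define

$$Y^0=a^{[0]}\xi,\qquad Y^i=\nabla Y^{i-1}+a^{[i]}\xi\quad(1\le i\le d).$$

By (4), $Y^d=v$ is integer valued. Each sequence $k^{-p}Y_k^i$ is square summable. Since $\sum k^{-2p}=\infty$, it follows that $\liminf_k|Y^i_k|=0$.

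We prove by downward induction on $i$ that

$$\langle Y^i_k\rangle=O(k^{p-i-1/2}).$$

This is clear for $i=d$. If it holds for some $i\ge1$, then $p<1/2$ and the Cauchy–Schwarz inequality give

$$\sum_{j>k}\langle\nabla Y_j^{i-1}\rangle\le\sum_{j>k}\langle Y_j^i\rangle+O\Big(\sum_{j>k}j^{p-i}|\xi_j|\Big)=O(k^{p-i+1/2}).$$

So $Y^{i-1}$ converges in $\mathbb R/\mathbb Z$ at this rate. Its limit is zero because $\liminf|Y_k^{i-1}|=0$. This completes the induction.

Put $z=\lfloor Y^0\rceil$. Then $Y^0-z\to0$. Also,

$$v-\nabla^dY^0=\sum_{i\ge1}\nabla^{d-i}(a^{[i]}\xi)\to0.$$

The integer sequences $v$ and $\nabla^dz$ therefore agree eventually. Since $|z_k|\le2|Y^0_k|$, we have $z_k=o(k^p)$. Integrality also gives the key bound

$$|z_k|\le z_k^2=O(k^{2p}\xi_k^2). \tag{12}$$

Apply (4) again, now to $\delta$ and $z$. For large $k$,

$$\nabla^d\xi=\sum_{i=0}^d\nabla^{d-i}(\delta^{[i]}z).$$

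Let $(\Sigma f)_k=-\sum_{j>k}f_j$, so that $\nabla\Sigma f=f$. For $1\le i\le d$, (12) gives

$$|\Sigma^i(\delta^{[i]}z)_k|\le\sum_{j>k}j^{i-1}|\delta_j^{[i]}z_j|=O\Big(\sum_{j>k}j^{p-1}\xi_j^2\Big)=o(k^{p-1}).$$

The sequence $\xi-\sum_{i=0}^d\Sigma^i(\delta^{[i]}z)$ is eventually annihilated by $\nabla^d$, so it is eventually a polynomial. It tends to zero, and hence eventually vanishes. Therefore

$$\xi_k=\delta_{k+d}z_k+o(k^{p-1}).$$

The lemma follows from (3), because $\delta_{k+i}/\delta_k=1+O(1/k)$ for fixed $i$. ∎

### D. Proof of Theorem 4

The loop is Schur stable and is driven by rounding errors of size $O(k^{-p})$. Hence $x_k$ and $\chi_k$ are $O(k^{-p})$. Now let $p\le1/2$. By Theorem 1, we may assume that $F$ has spectral radius $1$.

Along any trajectory, the integer vector $m_k=\Lambda_k\bar\chi_k$ takes finitely many values, and $v_k=\Lambda K_cm_k$. When $q_k=0$,

$$m_{k+1}=\lfloor(1+1/k)^pA_cm_k\rceil.$$

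For each fixed value of $m_k$, every coordinate on the right is monotone and bounded in $k$. On our finite set, this map is thus eventually independent of $k$.

Call $k$ *active* if $(q_k,v_k)\ne(0,0)$, and let $N$ exceed the number of values of $m_k$. During $N$ consecutive late inactive times, the controller enters a cycle on which $v=0$. The next active time, if there is one, must then have $q_k\ne0$.

If there are finitely many active times, the input is finitely supported. As noted after Theorem 2, finite energy is then possible only on a null set. Otherwise, let $j<k$ be consecutive late active times. We claim that

$$\sum_{j<i\le k}(|x_i|^2+u_i^2)\ge c(k-j)\delta_k^2. \tag{13}$$

For $k-j\le N$, the term $i=k$ suffices. For $k-j>N$, we have $|x_k|\ge c\delta_k$, and $x_{k-i}=F^{-i}x_k$ for $0\le i<k-j$. In Jordan coordinates, each component of $F^{-i}x_k$ is $\lambda^{-i}Q(i)$, where $|\lambda|\le1$ and $Q$ is a polynomial of degree less than $n$. Squaring the identity

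$$Q(0)=\sum_{l=1}^n(-1)^{l-1}\binom nlQ(li)$$

and summing over $0\le i<(k-j)/n$ gives $\sum_{i<k-j}|Q(i)|^2\ge c(k-j)|Q(0)|^2$. This proves (13).

Sum (13) over the late active times $k_1<k_2<\cdots$, and use $\delta_k^2\ge c/k$. The energy is at least $c\sum_i(1-k_i/k_{i+1})$. This series diverges because $\prod_i(k_i/k_{i+1})=0$. ∎
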